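# The Branching Dimension Characterizes Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of stationary policies can be learned from polynomially many episodes when nothing is assumed about the environment. The answer is a combinatorial parameter of the class, which we call the *branching dimension*. It has a resolution parameter $m$, makes no reference to dynamics or rewards, and applies to infinite classes of randomized policies.

If the dimension equals $\ell$ at a resolution $m\ge 8AH/\varepsilon$, where $A$ is the number of actions and $H$ is the horizon, then $m^{O((\ell+1)\log(\ell+2))}$ online episodes suffice to come within $\varepsilon$ of the best policy in the class. Conversely, $m^{\ell}/\mathrm{poly}(m,\ell)$ episodes are necessary at horizon $\mathrm{poly}(m,\ell)$, even with a simulator and known deterministic transitions. Both exponents are attained, including the logarithm.

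Consequently, polynomial learnability is equivalent to bounded branching dimension, and a simulator makes no further stationary class polynomially learnable. A fixed binary-valued class is polynomially learnable exactly when its threshold dimension is finite. We also show that the sunflower property of earlier work is not necessary.

## 1 Introduction

The **eluder dimension** of Russo and Van Roy [21] underlies many guarantees for reinforcement learning (RL) with function approximation. Like the VC dimension, it is a property of the function class alone. Li, Kamath, Foster and Srebro [17] studied its combinatorial form, partly in the hope of explaining the difficulty of policy-based RL. They proved that it is finite exactly when the star number and the threshold dimension are both finite.

The VC dimension is necessary as well as sufficient for learning. The eluder dimension is far from necessary: it is infinite for every infinite binary-valued class [8]. This leaves the basic question open.

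**Question 1.** Is there a dimension of the function class whose boundedness is necessary and sufficient for sample-efficient RL?

We study this question in the setting closest to PAC learning. The learner receives a class $\Pi$ of policies and must compete with its best member in an arbitrary Markov decision process (MDP). Jia, Li, Rakhlin, Sekhari and Srebro [9] solved the problem for finite classes of deterministic policies when a simulator is available. They showed that their measure, the spanning capacity, does not characterize learning from ordinary episodes. They left the online problem open, along with the case of randomized policies.

A class can be easy for several unrelated reasons. It may have few members, its members may differ on only a few states, or it may be predictable with few mistakes. These reasons can also be nested inside one another. We answer Question 1 for stationary policies with one dimension that accounts for all of them.

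Having such a dimension, we can return to the quantities of [17].

**Question 2.** Which part of the eluder dimension reflects a real obstacle to policy-based RL?

For a fixed binary-valued class, the answer is the threshold dimension. An infinite star number does not prevent polynomial learning.

### 1.1 Main contributions

Section 2 describes the learning problem, and Section 3 defines the branching dimension $\mathsf{Bdim}(\Pi,m)$. Section 4 contains the main results. Write $\ell=\mathsf{Bdim}(\Pi,m)$.

1. If $m\ge 8AH/\varepsilon$, online learning takes at most $m^{O((\ell+1)\log(\ell+2))}$ episodes (Theorem 1). No other measure of the size of $\Pi$ enters the bound.
2. At horizon $\mathrm{poly}(m,\ell)$, learning takes at least $m^\ell/\mathrm{poly}(m,\ell)$ episodes, even with a simulator (Theorem 2).
3. Polynomial online learnability, polynomial learnability with a simulator, and bounded branching dimension are therefore equivalent (Theorem 3).
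4. The exponent $\ell\log\ell$ is optimal up to a constant factor (Theorem 4).

Section 5 compares the new dimension with earlier measures.

1. For binary-valued classes we bound it by the eluder, threshold and Littlestone dimensions, which answers Question 2 (Proposition 5 and Corollary 6).
2. We give a polynomially learnable class whose sunflower parameters are exponential (Proposition 7). Whether the sunflower property is needed for online learning was noted as open in [15].

### 1.2 Related work

**Eluder dimension.** Mou, Wen and Chen [19] used a combinatorial eluder dimension for policy learning, under further assumptions on the MDP. Its relation to the star number and threshold dimension is studied in [17] and [8]. Li's thesis [16] relates all three to the spanning capacity.

**Agnostic policy learning.** Sample complexity exponential in $H$ is achievable for classes of finite VC dimension [12], and is unavoidable in general [14]. The closest work to ours is [9]. It gives a polynomial online algorithm for deterministic classes with small spanning capacity and the *sunflower property*. It also proves a superpolynomial separation between online and simulator access.

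That separation compares the two access models at one horizon, for classes in which every state belongs to one time step. Our equivalence concerns learnability at all horizons, so the results are consistent (see Section 5.3). Other forms of access are studied in [15].

**Other complexity measures for RL.** Bellman rank [10], bilinear classes [4], the Bellman eluder dimension [11] and the decision-estimation coefficient [5] involve the dynamics or a class of models. Their guarantees rest on realizability.

**Trees and ranks.** Our definition is a variant of Littlestone's mistake trees [18] and their real-valued version [20]. The decomposition in Lemma 10 follows the idea behind Littlestone's optimal algorithm, Shelah's ranks [22], and the irreducible classes of [6, 7]. Cutting trajectories at special states, with a few reference policies in between, is taken from [9]. It is also an instance of planning with options [23]. The new ingredients are the disjointness condition in the dimension and the doubling recursion that exploits it.

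## 2 Agnostic policy learning

Let $\mathcal X$ be a countable set of states and $\mathcal A$ a set of $A$ actions. A **policy** is a map $\pi:\mathcal X\to\Delta(\mathcal A)$, and $\Pi$ is a nonempty class of policies. A **strategy** is any randomized, history-dependent rule for choosing actions.

An MDP of horizon $H$ specifies the law of the first state. For every state $x$, time $h\in[H]$ and action $a$, it also specifies the law of a nonnegative reward and of the next state. Rewards in an episode sum to at most $1$. We write $v(\sigma)$ for the expected total reward of a strategy $\sigma$.

**Definition 1.** For $\varepsilon\in(0,1)$, the **online sample complexity** $n_{\mathsf{on}}(\Pi,H,\varepsilon)$ is the least $n$ for which some learner does the following in every MDP of horizon $H$. After at most $n$ episodes, it outputs a strategy $\hat\sigma$ that with probability at least $0.9$ satisfies
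$$v(\hat\sigma)\ \ge\ \sup_{\pi\in\Pi}v(\pi)-\varepsilon .$$
The **simulator sample complexity** $n_{\mathsf{gen}}(\Pi,H,\varepsilon)$ is defined in the same way, except that each episode may begin at any state and time the learner chooses.

Clearly $n_{\mathsf{gen}}\le n_{\mathsf{on}}$. Up to a factor of $H$, the second model is the usual generative model.

## 3 Branching dimension

Fix an integer $m\ge2$. A **query** is a triple $(x,a,\theta)\in\mathcal X\times\mathcal A\times\mathbb R$. It sends a policy $\pi$ left if $\pi(a|x)\le\theta$ and right if $\pi(a|x)\ge\theta+m^{-2}$. Otherwise it discards $\pi$.

Consider a binary tree with a query at each internal node. Given $V\subseteq\Pi$, the **leaf class** of a leaf consists of the members of $V$ that are sent to it.

**Definition 2.** A **split** is a tree of queries with exactly $m$ leaves. A **tower** of height $0$ is a single leaf. A tower of height $\ell+1$ is obtained from one of height $\ell$ by replacing every leaf with a split. No state may be queried in two different splits of a tower.

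The **branching dimension** $\mathsf{Bdim}(\Pi,m)$ is the supremum of the heights of towers in which every leaf class of $\Pi$ is nonempty.

A tower of height $\ell$ has $m^\ell$ leaves and $m^\ell-1$ queries. A combinatorial eluder sequence of length $m-1$ is a split shaped like a decision list. A tower nests such objects, of any shape, and requires new states for each one.

**Examples.**

1. **Small classes.** We have $m^{\mathsf{Bdim}(\Pi,m)}\le|\Pi|$. More generally, $|\Pi|$ can be replaced by the number of sets of sup-norm diameter less than $m^{-2}$ needed to cover $\Pi$.
2. **Tabular classes.** The last level of a tower of height $\ell\ge 1$ has $m^{\ell-1}$ splits, so $|\mathcal X|\ge m^{\ell-1}$. Hence the class of all policies on at most $m$ states has dimension at most $1$. This is the purpose of the disjointness condition.
3. **Free states.** Allow the members of $\Pi$ to be changed arbitrarily on a fixed set of fewer than $m$ states. The dimension grows by at most $1$, because one of the $m$ towers below the first split avoids that set.

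## 4 Sample complexity versus branching dimension

**Upper bound.** Our main result is that the branching dimension alone controls online learning.

**Theorem 1.** There is an absolute constant $c$ such that the following holds. Let $m\ge 8AH/\varepsilon$ be an integer and let $\ell=\mathsf{Bdim}(\Pi,m)<\infty$. Then
$$n_{\mathsf{on}}(\Pi,H,\varepsilon)\ \le\ m^{\,c(\ell+1)\log(\ell+2)} .$$

The proof is in Appendix A. The learner collects a finite set of states and a finite set of *guide* policies. It then solves a tabular problem in which it acts freely at the collected states and follows a guide between them.

Both sets are built by a recursion on the height of towers. Suppose a class has no tower of height $2r$. Then it has no tower of height $r$ whose leaves can all be extended by $r$ more levels on unused states. A first recursive call uses this to reduce the problem to subclasses for which some small set of states obstructs every extension. The learner collects those states, and a second recursive call handles the stretches of trajectory between them.

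A tower of height $2r$ uses fewer than $m^{2r}$ states. The exponent therefore obeys $f(2r)=2f(r)+O(r)$, which gives $\ell\log\ell$.

**Lower bound.** Every tower can be turned into a hard environment.

**Theorem 2.** Suppose $\mathsf{Bdim}(\Pi,m)\ge\ell\ge1$ and $H\ge(m\ell)^{15}$. Then
$$n_{\mathsf{gen}}(\Pi,H,1/4)\ \ge\ \frac{m^\ell}{(m\ell)^{11}}-3 .$$
This holds even if the transitions are deterministic and known to the learner.

The proof is in Appendix B.

**The characterization.** The two bounds together answer Question 1.

**Theorem 3.** Let $(\Pi_k)$ be a sequence of policy classes, where $\Pi_k$ has its own state space and at most $k$ actions. The following are equivalent.

- (i) $n_{\mathsf{on}}(\Pi_k,H,\varepsilon)\le\mathrm{poly}(k,H,1/\varepsilon)$.
- (ii) With a simulator and known deterministic transitions, $\mathrm{poly}(k,H)$ episodes suffice to reach accuracy $1/4$.
- (iii) There is a constant $c\ge2$ such that $\mathsf{Bdim}(\Pi_k,m)\le c$ for all $k$ and all $m\ge ck^c$.

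*Proof.* Statement (i) implies (ii). To see that (iii) implies (i), apply Theorem 1 with $m=\lceil\max\{ck^c,8kH/\varepsilon\}\rceil$.

Assume (ii), with the bound $(2kH)^b$ for a positive integer $b$. Put $c=31b+25$, and suppose $\mathsf{Bdim}(\Pi_k,m)\ge c$ for some $m\ge ck$. Theorem 2, with $\ell=c\le m$ and $H=m^{30}$, gives $m^{31b+3}-3\le m^{31b}$. This is false, so (iii) holds. ∎

**Tightness.** The exponent $\ell$ in Theorem 2 cannot be raised. A class with one policy per leaf of a tower has $m^\ell$ members. Evaluating each of them takes $\tilde O(m^\ell/\varepsilon^2)$ episodes at every horizon.

The extra logarithm in Theorem 1 is also necessary.

**Theorem 4.** For every sufficiently large $\ell$ there are arbitrarily large $m$, deterministic classes $\Pi$, and horizons $H$ with $m\ge32AH$, such that
$$\mathsf{Bdim}(\Pi,m)\le\ell\qquad\text{and}\qquad n_{\mathsf{gen}}(\Pi,H,1/4)\ge m^{(\ell\ln\ell)/9}.$$

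The proof, in Appendix C, is probabilistic. The policies overwrite the digits of a register in the order of the moves in the Tower of Hanoi.

## 5 Relationships with other combinatorial measures

### 5.1 Eluder dimension and threshold dimension

Regard a class $\mathcal F\subseteq(\mathcal X\to\{-1,1\})$ as a class of deterministic policies with two actions. We recall two definitions from [17]. Fix $f^\star\in\mathcal F$ and a sequence $(x_1,f_1),\dots,(x_s,f_s)$ in $\mathcal X\times\mathcal F$.

- It is an *eluder sequence* if each $f_i$ agrees with $f^\star$ on $x_1,\dots,x_{i-1}$ and disagrees on $x_i$.
- It is a *threshold sequence* if $f_i(x_k)\ne f^\star(x_k)$ exactly when $i\le k$.

The suprema of their lengths, over all $f^\star$, are $\mathsf{Edim}(\mathcal F)$ and $\mathsf{Tdim}(\mathcal F)$. We write $\mathsf{Ldim}$ for the Littlestone dimension.

**Proposition 5.** If $\mathsf{Tdim}(\mathcal F)\ge m^\ell$, then $\mathsf{Bdim}(\mathcal F,m)\ge\ell$. Moreover,
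$$\mathsf{Bdim}(\mathcal F,m)\ \le\ \min\Big\{\mathsf{Ldim}(\mathcal F),\ \frac{\mathsf{Edim}(\mathcal F)}{\log_2 m}\Big\}.$$

*Proof.* Take a threshold sequence of length $m^\ell$ and any tree with the shape of a tower of height $\ell$. Number the leaves from left to right. At the node whose left subtree ends with leaf $k$, place the query $(x_k,f^\star(x_k),0)$. All queried states are distinct, and $f_i$ reaches leaf $i$.

Now take a tower of height $\ell$ with nonempty leaf classes. On each side of its first query there is a class with a tower of height $\ell-1$. By induction, $\mathsf{Ldim}(\mathcal F)\ge\ell$.

The same tower has a path of length at least $\ell\log_2m$. Choose $f^\star$ in the leaf at its end, and choose $f_i$ to leave the path at its $i$-th node. This gives an eluder sequence. ∎

The threshold dimension is finite exactly when the Littlestone dimension is [22, 1]. Applying Theorem 3 to a constant sequence answers Question 2.

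**Corollary 6.** A fixed class $\mathcal F$ satisfies $n_{\mathsf{on}}(\mathcal F,H,\varepsilon)\le\mathrm{poly}(H,1/\varepsilon)$ if and only if $\mathsf{Tdim}(\mathcal F)<\infty$.

The "if" direction of this special case can also be obtained by importance sampling from the experts of [2]. For sequences of classes, the threshold dimension is not enough. Tabular classes on $k$ states have threshold dimension $k$ and are learnable. Parities on $k$ bits also have threshold dimension $k$ [17], but they are not learnable. Indeed, a tree of depth $\lfloor k/2\rfloor$ can be labeled greedily with distinct vectors that are linearly independent along each path, which violates (iii).

### 5.2 Comparison with the sunflower property

Suppose a deterministic class is a $(K,D)$-sunflower at horizon $H$ in the sense of [9]. Then there are $K$ deterministic, possibly time-dependent *core* policies with the following property. Each $\pi\in\Pi$ has a set $S_\pi$ of at most $D$ states such that, on any sequence $x_1,\dots,x_H$ outside $S_\pi$, some core policy agrees with $\pi$ throughout. The algorithm of [9] has sample complexity polynomial in $K$ and $D$.

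**Proposition 7.** Let $H\ge2$ and $q=2^H$. Let $\Pi$ consist of the indicator functions of the $q^2$ non-vertical lines in $\mathbb F_q^2$. Then $n_{\mathsf{on}}(\Pi,H,\varepsilon)\le\mathrm{poly}(H,1/\varepsilon)$, but $\Pi$ is a $(K,D)$-sunflower only if $K+D\ge2^{\Omega(H)}$.

*Proof.* Two points determine a line, so $\mathsf{Ldim}(\Pi)\le2$. The upper bound follows from Proposition 5 and Theorem 1.

For the lower bound we may assume $4KH<q$ and $2DH\le q$. Fix $B\subseteq\mathbb F_q^2$ of density $\rho$. By pairwise independence, the fraction of a random line that lies in $B$ has mean $\rho$ and variance at most $1/(4q)$. It therefore exceeds $\rho+1/4$ with probability at most $4/q$.

Apply this to the $KH$ sets on which a given core policy plays $1$ at a given time. By a union bound, some line $L$ has fraction at most $\rho+1/4$ in each of them. Let $\pi$ be its indicator.

Draw $x_1,\dots,x_H$ independently. Each is uniform on $L$ with probability $1/2$, and uniform on the plane otherwise. A given core policy agrees with $\pi$ at a given time with probability at most
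$$\tfrac12(\rho+\tfrac14)+\tfrac12(1-\rho+\tfrac1q)\le\tfrac34 .$$
The sequence avoids $S_\pi$ with probability at least $1-DH/q\ge1/2$. Hence $K(3/4)^H\ge1/2$. ∎

### 5.3 What about a fixed horizon?

In [9] the state space is divided into layers, one for each time step. Such a class can be read as a stationary class on the union of the layers, and Theorem 1 then applies to it. The MDP in Theorem 2, however, has a longer horizon and need not respect the layers. So we do not characterize layered classes at their own horizon.

We leave three further questions open: whether the lower bound holds with time-independent transitions, whether the learner can be made to output a member of $\Pi$, and when it can be implemented efficiently.

## Appendix A: Proof of Theorem 1

### A.1 Switching strategies

We use one standard result about tabular RL.

**Fact 8** ([13, 3]). Consider an MDP with $S$ states, $A'$ actions, horizon $H'$ and known rewards in $[0,1]$. With probability $1-\beta$, an $\alpha$-optimal strategy can be found from $\mathrm{poly}(S,A',H',1/\alpha,1/\beta)$ online episodes.

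Let $T\subseteq\mathcal X$ be finite, and let $G$ be a finite nonempty set of policies, called **guides**. A **switching strategy** for $(T,G)$ selects a guide before the episode begins. Outside $T$ it follows its current guide. At a state of $T$ it may play any action and select a new guide. Its choices may be random and may depend on the whole history.

**Lemma 9.** With probability $1-\beta$, a switching strategy within $\alpha$ of the best one can be found from $\mathrm{poly}(|T|,|G|,A,H,1/\alpha,1/\beta)$ online episodes. The objective may be either the value, or the probability of being at a given $x\in T$ at a given time $h$.

*Proof.* Form a finite MDP whose states are a start state, an end state, and the pairs in $T\times[H]$. Its actions are the pairs in $\mathcal A\times G$, with the first coordinate ignored at the start. One step runs the true MDP until the next visit to $T$ or the end of the episode.

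To make the rewards known, append to the new state a random bit whose mean is the reward just collected, and pay that bit. For the second objective, pay $1$ at $(x,h)$ instead. The horizon is at most $H+2$, and one true episode simulates one episode of this MDP.

Given the whole true history, the law of the next state of the finite MDP depends only on its current state and action. So no switching strategy beats its optimum. Conversely, each of its strategies is a switching strategy. Apply Fact 8. ∎

### A.2 Classes with no split

Call a family $\mathcal L$ of subclasses of $\Pi$ **monotone** if it is closed under supersets and does not contain $\emptyset$. For $Z\subseteq\mathcal X$, an **$(\mathcal L,Z)$-tower** for $V$ is a tower that queries no state of $Z$ and in which every leaf class of $V$ belongs to $\mathcal L$.

A guide $g$ **misleads** $\pi$ at $x$ if $g(\cdot|x)$ and $\pi(\cdot|x)$ have total variation distance greater than $2A/m$.

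**Lemma 10.** Let $\mathcal L$ be monotone, and suppose $V\in\mathcal L$ has no $(\mathcal L,Z)$-tower of height $1$. There is a randomized procedure that outputs fewer than $m$ *pieces* $(U,g)$, where $U\subseteq V$ and $g$ is a policy. For each piece and each $x\notin Z$, it also defines $2A$ *exit classes*, none of which is in $\mathcal L$. The output satisfies:

- (a) Each fixed $\pi\in V$ lies in some piece with probability at least $1/2$.
- (b) If $\pi\in U$ and $g$ misleads $\pi$ at $x\notin Z$, then $\pi$ lies in an exit class of $(U,g)$ at $x$.

*Proof.* Let $\delta=2/m$. For given $x$ and $a$, write $U_{\le\theta}=\{\pi\in U:\pi(a|x)\le\theta\}$, and define $U_{\ge\theta}$ likewise.

Grow a tree, starting from a single leaf with class $V$. Suppose some leaf class $U$ admits $x\notin Z$, $a$ and $\theta$ with
$$U_{\le\theta}\in\mathcal L\quad\text{and}\quad U_{\ge\theta+\delta}\in\mathcal L. \tag{1}$$
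Choose $i$ uniformly from $\{0,\dots,2m-1\}$, and place the query $(x,a,\theta+im^{-2})$ at that leaf. Both new leaf classes are in $\mathcal L$ by monotonicity. Repeat for as long as possible.

By assumption, the process stops before the tree has $m$ leaves. Each step discards a fixed $\pi$ with probability at most $1/(2m)$. Taking the final leaf classes as the pieces gives (a).

Fix a final class $U$, a state $x\notin Z$ and an action $a$. Let $c_a$ be the least integer multiple of $\delta$ with $U_{\le c_a}\in\mathcal L$. It exists because $U\in\mathcal L$ and $\emptyset\notin\mathcal L$. By minimality, $U_{\le c_a-\delta}\notin\mathcal L$. Since (1) fails, $U_{\ge c_a+\delta}\notin\mathcal L$. These two classes, over all $a$, are the exit classes at $x$.

Let $g(\cdot|x)$ be a distribution with $|g(a|x)-c_a|<\delta$ for all $a$, if one exists. Otherwise, and on $Z$, let $g$ be arbitrary. If $\pi\in U$ lies in no exit class at $x$, then $\pi(\cdot|x)$ is itself such a distribution. It is then within total variation distance $A\delta$ of $g(\cdot|x)$. This proves (b). ∎

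### A.3 The learner

Set
$$J=\lceil\log_2(\ell+1)\rceil,\quad \eta=m^{-(J+1)},\quad R=m^{4(J+1)},\quad M=m^{2^J(5J+7)},\quad p=\frac1{mM}.$$
Since $m\ge8$, we have $\ln M\le m^{J+2}$.

An **entry** is either the symbol $\mathsf{start}$ or a triple $(x,h,a)$. The **excursion** $(e,Z)$ is the part of an episode that follows the entry $e$. It begins with the first state if $e=\mathsf{start}$. If $e=(x,h,a)$, it begins with the state reached by playing $a$ in $x$ at time $h$. It ends just before the first state in $Z$, or at the horizon.

The learner maintains a growing collection of **calls**. A call is a tuple $(V,\mathcal L,Z,e,j)$, with $\mathcal L$ monotone, that satisfies the promise
$$V\text{ has no }(\mathcal L,Z)\text{-tower of height }2^j. \tag{2}$$
Over time, a call *emits* subclasses that are not in its family $\mathcal L$. Each emission is processed at once.

**Calls of level $0$.** If $V\notin\mathcal L$, the call emits $V$ and is complete.

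Otherwise, on creation it runs the procedure of Lemma 10 independently $R$ times. We call these runs its *trials*. For each piece $(U,g)$ of each trial, the call needs one sample of the excursion $(e,Z)$ under $g$. It is **pending** until it has all these samples, of which there are fewer than $mR$. It then emits, for each piece, the exit classes at all states of that piece's sample, and is complete.

**Calls of level $j+1$.** Let $k=m^{2^{j+1}}$ and define
$$\mathcal L'=\{U\subseteq\Pi:\ \text{for all }Y\subseteq\mathcal X\text{ with }|Y|\le k,\ U\text{ has an }(\mathcal L,Z\cup Y)\text{-tower of height }2^j\}.$$
This family is monotone. The call proceeds as follows.

1. It creates its *first child* $(V,\mathcal L',Z,e,j)$.
2. Suppose the first child emits a class $U$. Since $U\notin\mathcal L'$, there is a set $Y_U$, disjoint from $Z$ and of size at most $k$, such that $U$ has no $(\mathcal L,Z\cup Y_U)$-tower of height $2^j$. The call creates the *second children*
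$$(U,\mathcal L,Z\cup Y_U,e',j)\qquad\text{for all }e'\in\{e\}\cup(Y_U\times[H]\times\mathcal A).$$
3. It emits everything that its second children emit.

The second children satisfy (2) by the choice of $Y_U$. To check (2) for the first child, suppose $V$ had an $(\mathcal L',Z)$-tower of height $2^j$. Extend its leaves one at a time by towers of height $2^j$, each avoiding $Z$ and all states used so far. Fewer than $k$ states are ever used, so the definition of $\mathcal L'$ permits this. The result is an $(\mathcal L,Z)$-tower of height $2^{j+1}$, contrary to the parent's promise.

**The root.** The learner starts with the call $(\Pi,\mathcal L_0,\emptyset,\mathsf{start},J)$, where $\mathcal L_0$ is the family of all nonempty subclasses. Promise (2) holds because $2^J>\ell$. The root can emit only the empty class.

**Collecting samples.** At any moment, let $T$ be the set of states that occur in the entries of existing calls. Let $G$ consist of the guides from all trials so far, together with one arbitrary policy.

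An **attempt** on a pending call with entry $(x,h,a)$ has two steps.

1. Use Lemma 9, with $\alpha=p$ and $\beta=1/(100M^2)$, to find a switching strategy for reaching $x$ at time $h$.
2. Run that strategy for $8mR/p$ episodes. Whenever it reaches $x$ at time $h$, play $a$ and use the rest of the episode for the next sample that the call needs.

An attempt on a call with entry $\mathsf{start}$ collects the samples directly and always completes the call.

In a **sweep**, the learner attempts the pending calls in turn until one completes. It then begins a new sweep. It stops after a sweep in which no call completes. Finally, it applies Lemma 9 to the true rewards, with $\alpha=\varepsilon/4$ and $\beta=0.01$, and outputs the result.

### A.4 Number of episodes

Let $M_j$ bound two quantities for a call of level $j$: its number of emissions, and the number of level-$0$ calls in its subtree.

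A level-$0$ call emits at most $R\cdot m\cdot H\cdot2A$ classes, so we may take $M_0=Rm^2=m^{4J+6}$. At level $j+1$, both quantities are at most
$$M_j+M_j\,(1+kHA)\,M_j\ \le\ m^{2^{j+1}+1}M_j^2\ =:\ M_{j+1}.$$
The numbers $\nu_j=1+\log_mM_j$ satisfy $\nu_{j+1}=2\nu_j+2^{j+1}$. Hence $\nu_J=2^J(5J+7)$ and $M_J\le M$.

There are thus at most $M$ calls of level $0$, and at most $M(M+1)$ attempts. Every entry is the entry of some level-$0$ call, so $|T|\le M$. Also $|G|\le mRM+1$. The total number of episodes is therefore $\mathrm{poly}(M)$. Since $2^J<2(\ell+1)$, this is the bound in the theorem.

### A.5 Correctness

Fix $\pi\in\Pi$ with $v(\pi)\ge\sup_{\pi'\in\Pi}v(\pi')-\varepsilon/8$. The learner does not know $\pi$. A **fault** is a step at which the guide being followed misleads $\pi$.

**The good event.** Consider a level-$0$ call with $\pi\in V\in\mathcal L$. By the Markov property, we may regard all its samples as drawn independently at its creation and revealed as they are collected.

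Say that a trial *succeeds* if $\pi$ lies in one of its pieces $(U,g)$ and at least one of the following holds:

- under $g$, the excursion $(e,Z)$ contains a fault with probability at most $\eta$;
- the sample for this piece contains a fault.

By Lemma 10(a), the trials succeed independently, each with probability at least $\eta/2$. So the probability that some such call has no successful trial is at most $Me^{-\eta R/2}<0.01$.

Next, consider an attempt whose target $(x,h)$ can be reached with probability at least $2p$ by some switching strategy. Unless Lemma 9 fails, the expected number of arrivals is at least $8mR$. By a Chernoff bound, the call then completes except with probability $e^{-mR}$. Over all attempts, these failures have total probability less than $0.03$.

Assume from now on that none of these failures occurs and that the final use of Lemma 9 succeeds. This has probability greater than $0.9$.

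**Blocked pairs.** Let $(T,G)$ be the final sets. Call $(x,h)$ **blocked** if some call with an entry $(x,h,a)$ is still pending. An entry is blocked if its pair is, and $\mathsf{start}$ is never blocked.

There are at most $M$ blocked pairs. Each had a failed attempt in the last sweep, during which $T$ and $G$ did not change. Hence every switching strategy for $(T,G)$ satisfies
$$\Pr[\text{a blocked pair is visited}]\ \le\ 2pM\ =\ 2/m. \tag{3}$$

**Claim 11.** Let $(V,\mathcal L,Z,e,j)$ be a call with $\pi\in V$ and $e$ not blocked. Suppose it has emitted no class containing $\pi$. Then there is a switching strategy for the excursion $(e,Z)$, selecting its first guide at $e$, such that:

- every action is drawn either from the current guide or, at a state of $T$, from $\pi$;
- the probability of a fault before any visit to a blocked pair is at most $(H+1)^j\eta$.

*Proof.* We use induction on $j$.

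Let $j=0$. The call did not emit $V$, so $V\in\mathcal L$. Its entry is not blocked, so it is complete. Take a successful trial and the piece $(U,g)$ that contains $\pi$. If the sample for this piece contained a fault, Lemma 10(b) would place $\pi$ in an emitted class. So following $g$ produces a fault with probability at most $\eta$.

Now consider a call of level $j+1$. If its first child emitted no class containing $\pi$, use the strategy of that child.

Otherwise the first child emitted some $U\ni\pi$. None of the second children created for $U$ emitted a class containing $\pi$, because the parent would have emitted it too. The induction hypothesis therefore applies to each of them whose entry is not blocked.

Begin with the strategy of the second child whose entry is $e$. On reaching $x\in Y_U\subseteq T$ at time $h$, draw $a\sim\pi(\cdot|x)$. Continue with the strategy of the second child whose entry is $(x,h,a)$, or with an arbitrary guide if that entry is blocked. Stop on reaching $Z$ or the horizon.

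At most $H+1$ strategies of children are started. By the Markov property, each of them produces a fault before any blocked visit with conditional probability at most $(H+1)^j\eta$. A union bound completes the induction. ∎

The root emits only the empty class, so Claim 11 applies to it. Its excursion is the whole episode. By (3), we obtain a switching strategy $\sigma$ with
$$\Pr_\sigma[\text{fault}]\ \le\ (H+1)^J\eta+2/m\ \le\ 3/m\ \le\ 3\varepsilon/8 .$$

Run $\sigma$ and $\pi$ on a common trajectory, coupling their actions optimally, until they differ. At a step that is not a fault, they differ with probability at most $2A/m$. Total rewards lie in $[0,1]$, so
$$v(\pi)-v(\sigma)\ \le\ \Pr_\sigma[\text{fault}]+2AH/m\ \le\ 5\varepsilon/8 .$$
The learner's output has value at least $v(\sigma)-\varepsilon/4$. By the choice of $\pi$, this is at least $\sup_{\pi'\in\Pi}v(\pi')-\varepsilon$. ∎

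## Appendix B: Proof of Theorem 2

We start with the standard argument for a hidden reward.

**Lemma 12.** Fix transitions, a time $h\le H$, and distinct states $y_1,\dots,y_N$. Suppose that for each $i$, some policy in $\Pi$ is at $y_i$ at time $h$ with probability at least $3/4$. Then $n_{\mathsf{gen}}(\Pi,H,1/4)\ge0.9N-2$, even if these transitions are known.

*Proof.* Choose $i$ uniformly. Pay $1$ for being at $y_i$ at time $h$, and nothing elsewhere. A successful output must reach $y_i$ with probability at least $1/2$.

Run the learner for $n$ episodes with all rewards zero. It observes at most $n$ of the states $y_j$ at time $h$. Its output reaches at most two of them with probability at least $1/2$. Unless $y_i$ is among these $n+2$ states, the learner behaves identically on the true instance and fails. So $(n+2)/N\ge0.9$. ∎

**Proof of Theorem 2.** Take a tower of height $\ell$ with nonempty leaf classes. As in Example 2, $|\mathcal X|\ge m^{\ell-1}$. Set
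$$K=\lceil2m^4\ln(4m\ell)\rceil,\qquad N=\Big\lfloor\frac{m^{\ell-2}}{2(K+1)}\Big\rfloor .$$
We have $K+1\le(m\ell)^7$, and hence $0.9N-2\ge m^\ell/(m\ell)^{11}-3$. We may assume $N\ge1$.

Mark $N$ leaves, and keep only the nodes on their paths from the root. We build an MDP that walks down this tree. It answers each query by sampling $K$ actions at the queried state.

*Configurations.* A configuration consists of a kept node and a counter in $\{0,\dots,K\}$. The episode starts at the root with counter $0$. The kept nodes of one level lie in at most $N$ splits. So each level has at most $2mN(K+1)\le|\mathcal X|$ configurations.

*Schedule.* In every split, number the internal nodes $1,\dots,m-1$ so that parents precede children. Time steps are indexed by four nested loops, from outermost to innermost:
$$\text{level }i=1,\dots,\ell;\qquad w=1,\dots,m-1;\qquad r=1,\dots,K;\qquad c=K-1,\dots,0 .$$
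At step $(i,w,r,c)$, a configuration is *active* if its node has number $w$ in a split of level $i$ and its counter equals $c$.

Represent each active configuration by the state that its node queries. Active configurations belong to different splits, so these states are distinct. Extend this to an injection from all configurations of level $i$ into $\mathcal X$. The state and the time then determine the configuration.

*Transitions.* If the configuration is active and the action is the one named in its query, increase the counter by one. Otherwise leave the configuration unchanged. Since $c$ decreases, a trajectory at a node numbered $w$ is active exactly once for each $r$.

When the loop over $r$ ends, such a trajectory moves to a child and resets its counter. It moves right if the counter is at least $K(\theta+m^{-2}/2)$, where $\theta$ is the threshold of the query, and left otherwise. If only one child was kept, it moves to that child. Transitions from states that represent no configuration are arbitrary.

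These transitions are deterministic. The schedule takes $\ell(m-1)K^2<(m\ell)^{15}$ steps. At the following step, represent the marked leaves by distinct states $y_1,\dots,y_N$.

Take a policy in the class of a marked leaf. By Hoeffding's inequality, each query on its path is answered wrongly with probability at most $e^{-K/(2m^4)}\le1/(4m\ell)$. The path has fewer than $m\ell$ queries, so the policy reaches its own leaf with probability at least $3/4$. Apply Lemma 12. ∎

## Appendix C: Proof of Theorem 4

Let $D=\lfloor(\ell\ln\ell)/2\rfloor$ and $H=2^D$. Take an integer $b$ that is large in terms of $\ell$, and set
$$m=b^2,\qquad\mathcal A=\{0,1,\dots,b\},\qquad\mathcal X=[b]^D\times[H].$$
Then $m\ge32AH$.

**The transitions.** A state $(u,t)$ holds a register $u$ of $D$ digits and a time $t$. The initial register is fixed. For $t<H$, let $d(t)$ be one plus the exponent of $2$ in $t$. At time $t$, an action $a\ne0$ overwrites digit $d(t)$ with $a$. Action $0$ leaves the register unchanged. We use two properties of this order.

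- (P1) Any $2^g$ consecutive steps overwrite each of the digits $1,\dots,g$.
- (P2) Fewer than $2^g$ consecutive steps overwrite at most $g+1$ different digits, since at most one of these times is divisible by $2^g$.

**The class.** A *random policy* is generated by independent uniform actions $a_1,\dots,a_{H-1}\in[b]$. It plays these actions along the path they determine, and plays $0$ at all other states. Its final register is uniform on $[b]^D$.

Let $\Pi$ consist of $N=\lfloor b^{D/2}/2\rfloor$ independent random policies. Call an $\ell$-tuple of states *rare* if a random policy visits all of them with probability at most $b^{-D}$. With positive probability, both of the following hold.

- (a) The $N$ policies end in distinct states.
- (b) Every rare tuple is visited in full by fewer than $m$ of the policies.

Indeed, (a) fails with probability at most $N^2/(2b^D)\le1/8$. Property (b) fails with probability at most $(2b)^{D\ell}(Nb^{-D})^m<1/2$.

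Fix such a class. By (a) and Lemma 12, for large $\ell$ and $b$,
$$n_{\mathsf{gen}}(\Pi,H,1/4)\ \ge\ 0.9N-2\ \ge\ m^{D/4}/4\ \ge\ m^{(\ell\ln\ell)/9}.$$

It remains to show $\mathsf{Bdim}(\Pi,m)\le\ell$. Suppose there is a tower of height $\ell+1$ with nonempty leaf classes.

**Step 1: a random descent.** The policies are deterministic, so each query tests whether $\pi(x)=a$. One of its two answers implies $\pi(x)\ne0$: "yes" if $a\ne0$, and "no" if $a=0$. That answer *pins* $x$, meaning that every policy giving it visits $x$.

In each split, exactly one leaf is reached with no pinning answer. For each of the other $m-1$ leaves, fix one state pinned on the way to it within that split.

Descend through the first $\ell$ levels, choosing uniformly among these $m-1$ leaves each time. Let $x_i=(u_i,t_i)$ be the state fixed at level $i$. The class reached at the end carries one more split. So at least $m$ policies visit all of $x_1,\dots,x_\ell$.

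**Step 2: the pinned times are spread out.** Fix $i$ and $r\ge2$ with $i+r\le\ell$, and condition on the first $i$ choices. The split at level $i+r$ is uniform among $(m-1)^{r-1}$ splits, whose sets of states are disjoint. So $x_{i+r}$ takes any given value with probability at most $(m-1)^{-(r-1)}$.

By (P2), at most $(2b)^{r-1}$ states lie on a common path with $x_i$ at a time distance less than $2^{r-2}$. Therefore
$$\Pr\big[\,|t_{i+r}-t_i|<2^{r-2}\,\big]\ \le\ \Big(\frac{2b}{m-1}\Big)^{r-1}\ \le\ \frac3b .$$
For $b>3\ell^2$, a union bound gives a descent with
$$|t_i-t_{i'}|\ \ge\ 2^{|i-i'|-2}\qquad\text{whenever }|i-i'|\ge2. \tag{4}$$

**Step 3: the pinned tuple is rare.** Sort the distinct times of this descent, and let $\Delta_1,\Delta_2,\dots$ be the gaps between neighbors. There are fewer than $\ell$ gaps. Put $\lambda=\lceil\log_2\ell\rceil$.

For $g\ge1$, let $r=g+\lambda+2$. There are at least $\ell/r$ times in the list $t_1,t_{1+r},t_{1+2r},\dots$, and by (4) they are pairwise at least $\ell2^g$ apart. Between any two of them lies a gap of length at least $2^g$. So at least $\ell/r-1$ gaps have length at least $2^g$. Summing over $g$ gives, for large $\ell$,
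$$\sum_s\lfloor\log_2\Delta_s\rfloor\ \ge\ \sum_{g=1}^{\ell}\Big(\frac{\ell}{g+\lambda+2}-1\Big)\ \ge\ \ell\ln\frac{\ell}{\lambda+3}-\ell\ \ge\ D .$$

By (P1), during gap $s$ a random policy overwrites at least $\lfloor\log_2\Delta_s\rfloor$ digits. The new values are uniform and independent of each other and of its past. So it visits all of $x_1,\dots,x_\ell$ with probability at most $b^{-D}$.

The tuple is therefore rare. By Step 1 it is visited by at least $m$ policies, which contradicts (b). ∎
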